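# Distributed Lion Plays a Game: A Sharp Threshold for Convergence on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Lion (Liu et al., 2024) trains a model by averaging one-bit Lion updates or taking their majority vote. We ask what the unmodified algorithm computes when the workers have different losses. Its possible limits are the equilibria of a voting game, and one number decides whether it is guaranteed to reach them. Suppose the mean of the $N$ losses is $\mu$-strongly convex and their Hessian dissimilarity is $\eta$. Put $\theta=\sqrt{N-1}\,\eta/\mu$.

If $\theta<1$, each aggregation rule has a unique equilibrium. With exact gradients, the last iterate approaches it in squared distance at rate $O(T^{-(1-\theta)})$. The exponent depends on neither the dimension nor the condition number.

The threshold is sharp. With $\theta$ arbitrarily close to $1$ from above, and well-conditioned quadratic losses, the algorithm can fail to converge however small its steps are. Finding an approximate equilibrium by any method is then PPAD-hard.

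## 1 Introduction

Communication is a major cost of training on many machines, and Lion (X. Chen et al., 2023) produces updates that take only one bit per parameter. Distributed Lion exploits this. Worker $i$ has a loss $f_i$ and a stochastic gradient $g_{i,t}$, and the update is

$$
\begin{aligned}
c_{i,t}&=\beta_1m_{i,t}+(1-\beta_1)g_{i,t},\qquad \delta_{i,t}=\operatorname{sign}(c_{i,t}),\\
m_{i,t+1}&=\beta_2m_{i,t}+(1-\beta_2)g_{i,t},\\
\Delta_t&=\tfrac1N\textstyle\sum_i\delta_{i,t}\ \ \text{(Avg)}\quad\text{or}\quad \operatorname{sign}\big(\sum_i\delta_{i,t}\big)\ \ \text{(MaVo)},\\
x_{t+1}&=x_t-\epsilon_t(\Delta_t+\lambda x_t).
\end{aligned}\tag{1}
$$

Liu et al. analyze (1) as a method for minimizing a common loss over the box $\|\lambda x\|_\infty\le1$. In a footnote they suggest that it should also apply to non-i.i.d. data. Sign aggregation is known to be biased on such data, and the usual response is to change the algorithm. We keep the algorithm and ask whether it converges at all, and to what.

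| | $\theta\le\theta_0$, for fixed $\theta_0<1$ | $\theta\le\theta_0$, for fixed $\theta_0>1$ |
|---|---|---|
| Equilibrium | unique | need not be unique |
| Avg and MaVo | converge | can fail to converge |
| Finding an approximate equilibrium | polynomially many steps of (1) | PPAD-hard |

*Table 1: The two regimes.*

Our contributions are as follows.

- We identify the possible limits of both variants as equilibria of voting games, and extend the KKT score of Liu et al. to measure them (Sections 3 and 4.1).
- We prove a last-iterate bound for $\theta<1$ that covers momentum, noise and arbitrary step-size schedules (Section 4.2).
- We prove non-convergence and PPAD-hardness immediately above $\theta=1$, for every $N\ge2$ with Avg and every odd $N\ge3$ with MaVo (Section 4.2).

## 2 Related Work

**Sign Operation on Heterogeneous Data.** Majority vote (Bernstein et al., 2019) follows the coordinatewise median of the gradients, which explains its bias (X. Chen et al., 2020). Jiang and Zhang (2025) and Jiang, Li and Zhang (2026) recover convergence to stationary points of the mean loss by changing the messages. To our knowledge, no earlier work determines when (1) itself converges on heterogeneous data.

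**Voting Games.** The solution concepts below are classical. MaVo leads to the issue-by-issue equilibrium of Kramer (1972) and Shepsle (1979). Avg leads to a multidimensional form of the average voting game of Renault and Trannoy (2005). Anagnostides et al. (2026) found a related jump from contraction to PPAD-hardness in performative prediction. Our non-convergence example is in the spirit of Shapley's (1964) cycle for fictitious play.

**Frank–Wolfe for Variational Inequalities.** Lion enforces a box constraint (L. Chen et al., 2023) and can be read as a Frank–Wolfe method (Sfyraki and Wang, 2025). Hough (2026) proved that Frank–Wolfe converges for monotone operators, and Harks (2026) gave rates on polytopes. The preprint [FWD] reports, from a companion paper, a dimension-free rate for strongly monotone operators. That rate allows oracle errors, and its exponent depends on the condition number.

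For $\theta<1$ the median gradient is strongly monotone, so this line of work is closest to our MaVo bound. What we add for MaVo is an exponent free of the condition number. Avg is outside its scope, because the averaging game is not monotone (Section 3.2). Our proof borrows anticausal multipliers from Zames and Falb (1968), and the contraction property of Dirichlet forms.

## 3 The Distributed Lion Game

### 3.1 Distributed Training

Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be continuously differentiable, with mean $f$. We take $N\ge2$, and $N$ odd for MaVo. In (1), $m_{i,0}=0$, $\beta_1,\beta_2\in[0,1)$, and $\lambda>0$. The numbers $\gamma_t=\epsilon_t\lambda\in(0,1)$ are deterministic. The value $\operatorname{sign}(0)$ is any fixed element of $\{-1,0,1\}$.

We start in the box $\mathcal F=\{x:\|\lambda x\|_\infty\le1\}$, whose diameter is $D=2\sqrt d/\lambda$. With $v_t=-\Delta_t/\lambda\in\mathcal F$, the update reads
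$$x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t, \tag{2}$$
so the iterates stay in $\mathcal F$.

**Notation.** Unmarked norms are Euclidean or Frobenius. $\operatorname{Sign}$ is the coordinatewise set-valued sign, with $\operatorname{Sign}(0)=[-1,1]$. The $N\times d$ matrices $J(x)$ and $C_t$ have rows $\nabla f_i(x)$ and $c_{i,t}$. The matrix $C^\uparrow$ is $C$ with each column sorted increasingly, and $G(x)=J(x)^\uparrow$.

### 3.2 Equilibria

For a matrix $C$ with rows $C^i$, define
$$
\mathcal V(C)=-\frac1{\lambda N}\sum_i\operatorname{Sign}(C^i)\ \ \text{(Avg)},\qquad
\mathcal V(C)=-\frac1\lambda\operatorname{Sign}\big(\operatorname{med}_iC^i\big)\ \ \text{(MaVo)}.
$$
Then $v_t\in\mathcal V(C_t)$. We call $x$ an **equilibrium** if $x\in\mathcal V(J(x))$.

Avg has a direct game interpretation. Give worker $i$ a private vector, starting at $x_0$ and updated by $z_i\leftarrow z_i-\epsilon_t(\delta_{i,t}+\lambda z_i)$. By linearity, the model is always the mean $\bar z$. So each worker runs Lion in the **averaging game**, where player $i$ chooses $z_i\in\mathcal F$ and pays $f_i(\bar z)$.

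For quadratics with unequal Hessians $H_i$ of mean $H$, this game is never monotone. Choose $w$ with some $(H_i-H)w\neq0$, and put $w_i=w-a(H_i-H)w$. The $w_i$ have mean $w$, but $\sum_i\langle H_iw,w_i\rangle<0$ for large $a$.

## 4 Theoretical Analysis

All proofs are in Appendix I.

### 4.1 Distributed Lion as Equilibrium Computation

One construction handles both rules. Put $b_j=(2j/N-1)/\lambda$ for $0\le j\le N$. For Avg, cut $\mathbb R$ at $b_1,\dots,b_{N-1}$ into consecutive intervals $I_1,\dots,I_N$. For MaVo, let $I_{(N+1)/2}=\mathbb R$ and let the other intervals be empty. Define $\psi:\mathbb R^d\to\mathbb R^{N\times d}$ and a score on $\mathcal F$ by
$$
\psi(p)_{jk}=\int_0^{p_k}\mathbf 1[c\in I_j]\,dc,\qquad
\mathcal S(x)=\lambda\max_{p\in\mathcal F}\langle G(x),\psi(x)-\psi(p)\rangle\ge0 .
$$
If all $f_i=f$, then $\mathcal S(x)=\langle\nabla f(x),\operatorname{sign}(\nabla f(x))+\lambda x\rangle$, the KKT score of Liu et al.

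**Proposition 1.**

1. Equilibria exist, and they are exactly the zeros of $\mathcal S$.
2. With exact gradients and $\sum_t\gamma_t=\infty$, if $x_t$ converges, its limit is an equilibrium.
3. Suppose the $f_i$ are convex. The Avg equilibria are the means of the Nash equilibria of the averaging game. The MaVo equilibria are the points of $\mathcal F$ at which no feasible change of one coordinate strictly benefits a majority.

### 4.2 Convergence Analysis

**Assumption 1 (Smoothness and convexity).** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

**Assumption 2 (Dissimilarity).** For all $x,y$,
$$\frac1N\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\eta^2\|x-y\|^2 .$$

Assumption 2 is the usual second-order similarity condition (Khaled and Jin, 2023). It does not limit the distance between the workers' minimizers. The individual $f_i$ may be nonconvex. Recall that $\theta=\sqrt{N-1}\,\eta/\mu$.

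**Regime I ($\theta<1$).**

**Theorem 2 (Convergence).** Let Assumptions 1 and 2 hold with $\theta<1$. Each aggregation rule has a unique equilibrium $x^*$. Define
$$
R_0=\mathcal S(x_0)/\lambda,\qquad R_{t+1}=(1-\gamma_t)R_t+\gamma_tr_t,\qquad
r_t=D\|C_t-J(x_t)\|+\sqrt N LD^2\gamma_t .
$$
Then, on every run and for every $T\ge0$,
$$\|x_T-x^*\|^2\le 8D^2\left(\frac{R_T}{\mu D^2}\right)^{1-\theta}.$$

**Corollary 3 (Rates).** In the setting of Theorem 2, the following hold.

1. With exact gradients, $x_t\to x^*$ whenever $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. For $\gamma_t=2/(t+3)$, we have $\|x_T-x^*\|^2=O(T^{-(1-\theta)})$.
2. Suppose that, given the past, each $g_{i,t}$ is unbiased with variance at most $\sigma^2$. Let $\gamma_t=\gamma$ and $M=\max_i\|\nabla f_i(x_0)\|$. Then
$$
\mathbb E\|x_T-x^*\|^2\le8D^2\left(\frac{\sqrt N}{\mu D}\Big[Me^{-\gamma T}+\frac{(M+2LD)\gamma}{1-\beta_2}+\sigma\big(1-\beta_1+\sqrt{1-\beta_2}\big)\Big]\right)^{1-\theta}.
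$$

Choosing $\gamma=(\log T)/T$, $1-\beta_1=T^{-1/3}$ and $1-\beta_2=T^{-2/3}$ gives the stochastic rate $\tilde O(T^{-(1-\theta)/3})$.

The score is Lipschitz on $\mathcal F$ with constant $\lambda\sqrt N(M+2LD)$. So for $\theta$ bounded away from $1$, the algorithm reaches $\mathcal S\le\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ and the problem parameters.

**Regime II ($\theta>1$).** Fix $N$, the aggregation rule, and any $\theta_0>1$. Take $\lambda=1$ for MaVo and $\lambda=1/N$ for Avg; other values follow by rescaling $x$. Call an instance *regular* if every $f_i$ is a quadratic with Hessian spectrum in $[1/4,3]$, and the assumptions hold with $\theta\le\theta_0$.

**Theorem 4 (Non-convergence).** There are a regular instance in dimension $2N$ with a unique equilibrium $x^*$, a constant $c>0$, and a nonempty open set of starting points with the following property. With exact gradients, any $\beta_1,\beta_2$, and any schedule $\gamma_t\le c(1-\beta_2)$,
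$$\|x_t-x^*\|_\infty\ge1/3\quad\text{for all }t.$$
If also $\sum_t\gamma_t=\infty$, the iterates do not converge.

**Theorem 5 (Hardness).** There is a constant $\varepsilon_0>0$ such that it is PPAD-hard to find $x\in\mathcal F$ with $\mathcal S(x)\le\varepsilon_0$, given a regular instance with bounded rational coefficients.

Thus, unless PPAD has polynomial-time algorithms, no retuning or post-processing finds these equilibria in polynomial time. The mean loss of the same instances is a quadratic with condition number at most $12$.

## 5 Example

We report no experiments. An exactly solvable case shows how the two rules differ.

**Setup.** Let $d=1$ and $f_i(x)=\frac12(x-a_i)^2$, so that $\theta=0$. MaVo converges to the median of the $a_i$, clipped to $\mathcal F$.

For Avg, let $n_+$ and $n_-$ count the $a_i$ strictly above and below $x$. The equilibrium condition is $b_{n_+}\le x\le b_{N-n_-}$. This says that at most $N$ of the $2N+1$ numbers $a_i,b_j$ lie strictly on either side of $x$. Hence
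$$x^*=\operatorname{med}(a_1,\dots,a_N,b_0,\dots,b_N).$$
This is the formula of Renault and Trannoy, a phantom-voter rule in the sense of Moulin (1980).

**Observation.** Take $\lambda=1$ and $a=(0,\,0.8,\,1)$. The mean loss is minimized at $0.6$, MaVo converges to $0.8$, and Avg converges to $1/3$. The last value is the grid point $b_2$, and small changes in the data do not move it. Under Avg, weight decay can therefore affect the limit even when the box constraint is inactive.

## 6 Conclusion and Future Work

On heterogeneous data, Distributed Lion seeks an equilibrium among its workers. Convergence is guaranteed when $\sqrt{N-1}\,\eta<\mu$, and under no larger bound on $\eta/\mu$.

The threshold is a worst-case statement, and our counterexamples use gradient offsets that make a different worker decisive on each block. Typical data may tolerate more dissimilarity. We do not claim that the exponent $1-\theta$ is optimal. The dynamics at $\theta=1$ and majority vote with even $N$ are not covered.

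## Appendix I

Section A.1 treats equilibria, Section A.2 treats Regime I, and Section A.3 treats Regime II.

### A.1 Equilibria

**Proof of Proposition 1.**

(1) The map $x\mapsto\mathcal V(J(x))\subseteq\mathcal F$ has a closed graph and nonempty convex values. Kakutani's theorem gives an equilibrium. By Lemma 6 below, $\mathcal S(x)=0$ exactly when $x\in\mathcal V(J(x))$.

(2) If $x_t\to x$, then $C_t\to J(x)$. Nonzero entries and nonzero medians keep their signs under small perturbations. So $v_t\in\mathcal V(J(x))$ for all large $t$. By (2), the distance from $x_t$ to this closed convex set is then multiplied by at most $1-\gamma_t$ per step. It therefore tends to zero.

(3) By convexity, $z_i$ is a best response exactly when it minimizes $\langle\nabla f_i(\bar z),\cdot\rangle$ over $\mathcal F$. This means $-\lambda z_i\in\operatorname{Sign}(\nabla f_i(\bar z))$. Such vectors with mean $x$ exist exactly when $x\in\mathcal V(J(x))$.

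For MaVo, convexity shows that a majority benefits from some feasible increase of $x_k$ exactly when $x_k<1/\lambda$ and $\operatorname{med}_i\partial_kf_i(x)<0$. Decreases are symmetric. Excluding both cases is the equilibrium condition. ∎

**Lemma 6 (Votes minimize a convex function).** For any $C$, the function $p\mapsto\langle C^\uparrow,\psi(p)\rangle$ is convex. Its set of minimizers over $\mathcal F$ is $\mathcal V(C)$.

*Proof.* The function is separable. In coordinate $k$ its slope on $I_j$ is $C^\uparrow_{jk}$, which is nondecreasing in $j$. For MaVo the slope is the median, and the claim follows.

For Avg, suppose the column has $a$ negative and $a'$ positive entries. The minimizers form the interval $[b_a,b_{N-a'}]$. This is also the $k$-th factor of $\mathcal V(C)$. ∎

**Lemma 7 (Lipschitz bounds).**

1. $G$ is $\sqrt NL$-Lipschitz. The map $G^\circ(x)=G(x)-\mathbf 1\nabla f(x)^\top$ has zero column sums and is $\sqrt N\eta$-Lipschitz.
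2. $\psi$ is $1$-Lipschitz, and column $k$ of $\psi(p)$ sums to $p_k$. The map $\psi^\circ(p)=\psi(p)-\frac1N\mathbf 1p^\top$ is $\sqrt{1-1/N}$-Lipschitz.

*Proof.* Sorting is $1$-Lipschitz by the rearrangement inequality. It also commutes with adding a constant to a column. So (1) follows from Assumptions 1 and 2.

Column $k$ of $\psi(p)-\psi(p')$ equals $(p_k-p_k')w$ for a probability vector $w$. We have $\|w\|\le1$ and $\|w-\mathbf 1/N\|^2=\|w\|^2-1/N$. This proves (2). ∎

### A.2 Regime I

The idea is to compare each vote with an average of the *future* votes. Varying the averaging window gives an integral inequality, which we then solve.

**Proof of Theorem 2.** Let $x^*$ be any equilibrium. Translate coordinates so that $x^*=0$, and subtract a constant from $\psi$ so that $\psi(0)=0$. Lemmas 6 and 7 remain valid, and
$$\|p\|\le D,\qquad\langle G(0),\psi(p)\rangle\ge0\qquad(p\in\mathcal F).\tag{3}$$

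*Step 1: exact interpolation.* Put $s_t=\sum_{u=t}^{T-1}\log(1-\gamma_u)$, so that $s_T=0$. Define $v(s)=x_0$ for $s<s_0$, $v(s)=v_t$ on $[s_t,s_{t+1})$, and $v(s)=0$ for $s\ge0$. Let
$$x(s)=\int_{-\infty}^se^{u-s}v(u)\,du.$$
Then $\dot x+x=v$. By (2), $x(s_t)=x_t$. Also $x(s)=e^{-s}x_T$ for $s\ge0$.

For $s<0$, let
$$r(s)=\max_{p\in\mathcal F}\langle G(x(s)),\psi(v(s))-\psi(p)\rangle .$$
Before time $s_0$, this equals $R_0$. On $[s_t,s_{t+1})$ we have $\|x(s)-x_t\|\le\gamma_tD$, and $v_t$ minimizes $\langle C_t^\uparrow,\psi(\cdot)\rangle$. Hence $r(s)\le D\|G(x(s))-C_t^\uparrow\|\le r_t$ there. Unrolling the recursion for $R_T$ gives
$$\int_{-\infty}^0e^sr(s)\,ds\le R_T .$$

Let $\mathcal H=L^2(\mathbb R,e^sds)$, with inner product $(\cdot,\cdot)$. Let $\mathcal H^1$ consist of the locally absolutely continuous $y$ with $y,\dot y\in\mathcal H$. This space contains $x$ and is preserved by Lipschitz maps that vanish at $0$. Integration by parts reads $(\dot y,z)=-(y,\dot z+z)$.

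*Step 2: comparison with future votes.* Fix $\tau>0$ and define
$$(Py)(s)=\frac1\tau\int_0^\infty e^{-u/\tau}y(s+u)\,du,\qquad p=Pv,\qquad \chi=\psi(p).$$
Then $p(s)\in\mathcal F$ and $\tau\dot p=p-v$. Both $p$ and $\chi$ are bounded and Lipschitz, and both vanish for $s\ge0$.

For almost every $s<0$, as $a\downarrow0$,
$$p(s-a)=(1-a/\tau)p(s)+(a/\tau)v(s)+o(a).$$
The function $\langle G(x(s)),\psi(\cdot)\rangle$ is convex and Lipschitz. Therefore
$$\langle G(x),\dot\chi\rangle\ge\tau^{-1}\langle G(x),\psi(p)-\psi(v)\rangle\ge-r/\tau .$$

Write $G(x)=G(0)+\mathbf 1g^\top+h$, where $g=\nabla f(x)-\nabla f(0)$ and $h=G^\circ(x)-G^\circ(0)$. Integrate the last inequality against $e^s$. The constant term contributes $-\int e^s\langle G(0),\chi\rangle\,ds$, which is at most $0$ by (3). Since $h$ has zero column sums, we obtain
$$-(g,\dot p)\le\big|(\dot h+h,\psi^\circ(p))\big|+R_T/\tau.\tag{4}$$

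*Step 3: the common gradient.* Let $\phi(y)=f(y)-f(0)-\langle\nabla f(0),y\rangle-\frac\mu2\|y\|^2$. It is convex, and $0\le\phi(y)\le\frac L2\|y\|^2$. So $\Phi=\int e^s\phi(x(s))\,ds$ is finite. Integration by parts gives $(\nabla\phi(x),\dot x)=-\Phi$.

Convexity gives $\langle\nabla\phi(x(s)),x(s)-x(s+u)\rangle\ge\phi(x(s))-\phi(x(s+u))$. Integrating over $s$ and $u$ yields
$$(\nabla\phi(x),x-Px)\ge\frac\Phi\tau\int_0^\infty e^{-u/\tau}(1-e^{-u})\,du=\frac{\tau}{1+\tau}\Phi .$$

Now $p=Px+P\dot x=Px+(Px-x)/\tau$. Hence
$$-\tau\dot p=v-p=\dot x+(1+1/\tau)(x-Px).$$
The two estimates above give $-(\nabla\phi(x),\dot p)\ge0$. Since $g=\mu x+\nabla\phi(x)$, we conclude that
$$-(g,\dot p)\ge-\mu(x,\dot p)=\mu(v,p).\tag{5}$$
This cancellation is why $L$ does not enter the exponent.

*Step 4: the disagreement.* Let $\hat y(\omega)$ be the unitary Fourier transform of $e^{s/2}y(s)$. Differentiating $y$ multiplies $\hat y$ by $i\omega-\frac12$. Put
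$$\zeta=\omega^2+\tfrac14,\qquad \nu=|1+\tau/2-i\tau\omega|=\sqrt{1+\tau+\tau^2\zeta}.$$
We have $\hat v=(i\omega+\frac12)\hat x=(1+\tau/2-i\tau\omega)\hat p$. Thus $|\hat v|^2=\zeta|\hat x|^2=\nu^2|\hat p|^2$, and
$$(v,p)=(1+\tau/2)\int\frac{|\hat v|^2}{\nu^2}\,d\omega.\tag{6}$$

Apply Cauchy–Schwarz, and then Lemma 8 below with $a=(1+\tau)/\tau^2$ and the constants of Lemma 7:
$$
\begin{aligned}
\big|(\dot h+h,\psi^\circ(p))\big|
&\le\Big(\int\frac\zeta\nu|\hat h|^2\Big)^{1/2}\Big(\int\nu\,|\widehat{\psi^\circ(p)}|^2\Big)^{1/2}\\
&\le\sqrt N\eta\,\sqrt{1-\tfrac1N}\,\Big(\int\frac\zeta\nu|\hat x|^2\Big)^{1/2}\Big(\int\nu|\hat p|^2\Big)^{1/2}
=\theta\mu\int\frac{|\hat v|^2}{\nu}.
\end{aligned}\tag{7}
$$

*Step 5: varying the window.* Define
$$F(u)=\int\frac{|\hat v|^2}{1+u^2\omega^2}\,d\omega .$$
Then $F(u)\le\|v\|_{\mathcal H}^2\le D^2$. Also $4F(2)=\|x\|_{\mathcal H}^2\ge\|x_T\|^2$, by integrating over $s\ge0$ only.

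Set $u=\tau/(1+\tau/2)$, which ranges over $(0,2)$. Then $\nu=(1+\tau/2)\sqrt{1+u^2\omega^2}$. Combining (4)–(7) gives
$$F(u)\le\theta\int\frac{|\hat v|^2}{\sqrt{1+u^2\omega^2}}\,d\omega+\frac{R_T}{\mu u}.$$
For $z\ge0$ we have $z/\sqrt{1+z^2}\le\arctan z$. So $u/\sqrt{1+u^2\omega^2}\le\int_0^u(1+q^2\omega^2)^{-1}dq$. With $\rho=R_T/(\mu D^2)$, it follows that
$$uF(u)\le K(u):=\theta\int_0^uF(q)\,dq+\rho D^2 .$$
By continuity this holds for all $u\in(0,2]$.

Now $K'=\theta F\le\theta K/u$, so $u^{-\theta}K(u)$ is nonincreasing. For every $u\in(0,2]$,
$$\|x_T\|^2\le4F(2)\le2K(2)\le2(2/u)^\theta K(u)\le4D^2u^{-\theta}(u+\rho).$$
If $0<\rho\le1$, take $u=\rho$. If $\rho=0$, let $u\to0$. If $\rho>1$, the claimed bound is trivial.

Finally, apply the bound with $T=0$ and $x_0$ any equilibrium. Then $R_0=0$, so $x_0=x^*$. This proves uniqueness. ∎

**Lemma 8 (Composition).** Let $\Lambda$ be an $\ell$-Lipschitz map between Euclidean spaces with $\Lambda(0)=0$. Let $y\in\mathcal H^1$ and $a>0$. For $w=\sqrt{a+\zeta}$ and for $w=\zeta/\sqrt{a+\zeta}$,
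$$\int w\,|\widehat{\Lambda(y)}|^2\,d\omega\le\ell^2\int w\,|\hat y|^2\,d\omega .$$

*Proof.* The inequality is clear for $w=1$. For $b>0$, minimizing separately at each frequency gives
$$\int\frac{\zeta}{b+\zeta}|\hat y|^2\,d\omega=\min_{z\in\mathcal H^1}\Big(\|y-z\|_{\mathcal H}^2+\frac1b\|\dot z\|_{\mathcal H}^2\Big).$$
If $z$ is the minimizer for $y$, use $\Lambda(z)$ as a competitor for $\Lambda(y)$. This proves the inequality for $w=\zeta/(b+\zeta)$. The two required weights are nonnegative mixtures of the weights already treated:
$$
\frac{\zeta}{\sqrt{a+\zeta}}=\frac2\pi\int_0^\infty\frac{\zeta\,dq}{a+q^2+\zeta},\qquad
\sqrt{a+\zeta}=\sqrt a+\frac2\pi\int_0^\infty\frac{q^2}{a+q^2}\cdot\frac{\zeta\,dq}{a+q^2+\zeta}.\qquad∎
$$

**Proof of Corollary 3.** Fix a worker. Put $e_t=m_{i,t}-\nabla f_i(x_t)$ and $\xi_t=g_{i,t}-\nabla f_i(x_t)$. Then
$$e_{t+1}=\beta_2e_t+(1-\beta_2)\xi_t+\nabla f_i(x_t)-\nabla f_i(x_{t+1}),$$
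and $c_{i,t}-\nabla f_i(x_t)=\beta_1e_t+(1-\beta_1)\xi_t$. The $\xi_t$ are orthogonal in $L^2$, and $\|x_{t+1}-x_t\|\le\gamma_tD$. Unroll the recursion, bound each worker's error in $L^2$, and sum the squares over workers. This gives
$$
\frac{\mathbb E\|C_t-J(x_t)\|}{\sqrt N}\le\beta_2^tM+LD\sum_{u<t}\beta_2^{t-1-u}\gamma_u+\sigma\big(\sqrt{1-\beta_2}+1-\beta_1\big).\tag{8}
$$

(1) With $\sigma=0$ and $\gamma_t\to0$, (8) gives $r_t\to0$. If $\sum_t\gamma_t=\infty$, then $R_t\to0$. For $\gamma_t=2/(t+3)$, we have $r_t=O(1/(t+2))$ and
$$(t+2)(t+3)R_{t+1}=(t+1)(t+2)R_t+2(t+2)r_t.$$
So $R_T=O(1/T)$.

(2) We have $R_0\le\sqrt NMD$, and its weight in $R_T$ is at most $e^{-\gamma T}$. The weights of the $r_t$ are each at most $\gamma$ and sum to at most $1$. Insert (8), and apply Jensen's inequality to Theorem 2. ∎

### A.3 Regime II

The construction makes a different worker decisive on each block of coordinates. Each worker's curvature cancels along the direction in which all blocks move together. An arbitrarily weak coupling then controls that direction.

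**Construction.** Let $\Gamma(z)=Az+a$ be an affine map on $\mathbb R^n$. Assume that $\|a\|_\infty\le3$ and that every absolute row and column sum of $A$ is at most $3$. Then $A$ has operator norm at most $3$.

Put $j_0=\lceil N/2\rceil$ and $o=2j_0-1-N$. Under either rule, the part of $I_{j_0}$ in $[-1/\lambda,1/\lambda]$ is $o+[-1,1]$, up to endpoints. Take $d=Nn$. Write $x-o\mathbf 1=y=(y^1,\dots,y^N)$, with blocks in $\mathbb R^n$, block mean $\bar y$, and block indices modulo $N$. Define
$$
\begin{aligned}
q_i(y)&=\frac N2\|\bar y\|^2+\frac{N}{2(N-1)}\sum_l\|y^l-\bar y\|^2-\frac N{N-1}\langle\bar y,y^i-\bar y\rangle,\\
f_i(x)&=q_i(y)+\kappa\langle y^i,\Gamma(y^{i+1})\rangle+B\sum_{l\ne i}\varsigma_{il}\langle\mathbf 1,y^l\rangle .
\end{aligned}
$$
Here $0<\kappa\le1/24$. For each $l$, exactly $j_0-1$ of the signs $\varsigma_{il}$ with $i\neq l$ are $-1$, and the rest are $+1$.

*Regularity.* Let $\alpha^2=N\|\bar y\|^2$, $\alpha'^2=\sum_l\|y^l-\bar y\|^2$ and $w=1/\sqrt{N-1}$. Then $\alpha^2+\alpha'^2=\|y\|^2$ and $\|y^i-\bar y\|\le\sqrt{1-1/N}\,\alpha'$. So the last term of $q_i$ has absolute value at most $w\alpha\alpha'$, and its Hessian has operator norm at most $w$. These terms sum to zero over $i$, so the mean of the $q_i$ is $1$-strongly convex.

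Moreover, $2q_i$ lies between the two forms $\alpha^2+(1+w^2)\alpha'^2\pm2w\alpha\alpha'$. Their matrices have determinant $1$ and trace at most $3$. So the Hessian spectrum of $q_i$ lies in $[3/8,21/8]$.

The coupling term has Hessian of operator norm at most $3\kappa\le1/8$. Hence each $f_i$ has Hessian spectrum in $[1/4,3]$. The assumptions hold with $\mu=1-3\kappa$ and $\eta=w+6\kappa$, which gives
$$\theta=\frac{1+6\kappa\sqrt{N-1}}{1-3\kappa}.$$
Fix a rational $\kappa$ small enough that $\theta\le\theta_0$.

*Decisive workers.* On $\mathcal F$, the partial derivatives of $f_i$ without its last sum are bounded by an integer $B_0$ depending only on $N$. Take $B=2B_0+1$. Then in every column of $J(x)$ belonging to block $l$, worker $l$ has rank $j_0$. Lower ranks have entries at most $-1$, and higher ranks have entries at least $1$. Direct differentiation gives the decisive entries:
$$W^l(y):=\nabla_{y^l}f_l=y^l-\bar y+\kappa\Gamma(y^{l+1}).\tag{9}$$

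Setting $\kappa=0$ instead gives $\theta=1$ and makes every point with equal blocks in $[-1,1]^n$ an equilibrium. So uniqueness already fails at the threshold.

**Lemma 9 (Simulation).** Suppose $\mathcal S(x)\le\lambda\varepsilon^2$ with $0\le\varepsilon\le1$. Then some $z\in[-1,1]^n$ satisfies $\|y^l-z\|_\infty\le6\varepsilon$ for all $l$, and
$$\Gamma_k(z)(z_k-p)\le12\varepsilon/\kappa\qquad\text{for all }k\text{ and }p\in[-1,1].$$

*Proof.* Let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,1]$. The quantity $\mathcal S/\lambda$ is a sum of nonnegative terms, one per coordinate, so each is at most $\varepsilon^2$.

Consider one coordinate of $y$, with value $\upsilon$ and decisive entry $W$. Put $\upsilon'=\operatorname{clip}(\upsilon)$. The slope bounds just established give
$$|\upsilon-\upsilon'|+W(\upsilon'-p)\le\varepsilon^2\qquad(p\in[-1,1]).$$
Taking $p=\upsilon'$ gives $|\upsilon-\upsilon'|\le\varepsilon^2$. Taking $p=\operatorname{clip}(\upsilon'-W)$ gives $(\upsilon'-p)^2\le W(\upsilon'-p)\le\varepsilon^2$. Therefore $|\upsilon-\operatorname{clip}(\upsilon-W)|\le3\varepsilon$.

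By (9), this says that $\|y^l-\Xi(y^{l+1})\|_\infty\le3\varepsilon$, where $\Xi(z)=\operatorname{clip}(\bar y-\kappa\Gamma(z))$. The map $\Xi$ is a $\frac12$-contraction in the sup norm. Let $z$ be its fixed point and $E=\max_l\|y^l-z\|_\infty$. Then $E\le3\varepsilon+E/2$, so $E\le6\varepsilon$. Finally, the projection inequality gives
$$\kappa\Gamma_k(z)(z_k-p)\le(\bar y_k-z_k)(z_k-p)\le12\varepsilon .\qquad∎$$

**Proof of Theorem 4.** Take $n=2$ and $\Gamma(z)=-Qz$, where
$$Q=\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$
Both $Q$ and $\operatorname{Sign}$ commute with rotation by $90^\circ$.

*Uniqueness.* By Lemma 9 with $\varepsilon=0$, all blocks of an equilibrium equal some $z\in\operatorname{Sign}(Qz)$. If $z\ne0$, then $Qz\neq0$, so a coordinate of $z$ is $\pm1$. After rotating, assume $z_2=1$. Then $(Qz)_1<0$, so $z_1=-1$. This gives $(Qz)_2=-1$, contradicting $z_2=1$. So $y=0$ is the only equilibrium.

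*An invariant region.* Define the norm $V(z)=\max\{|z_1+2z_2|,|2z_1-z_2|\}$, which is invariant under the same rotation. Put $\rho=\kappa/20$, $c=\rho/20$, and
$$\Omega=\{y\in[-1,1]^{2N}:\ V(y^l)\ge1,\ \ \|y^l-y^{l'}\|_\infty\le\rho\ \text{ for all }l,l'\}.$$
This set has nonempty interior. Assume $y_0,\dots,y_t\in\Omega$. We show that $y_{t+1}\in\Omega$.

The vector $c_{i,t}$ gives weight $1-\beta_1$ to the current gradient. It gives weight $\beta_1(1-\beta_2)\beta_2^{u-1}$ to the gradient at lag $u$, for $1\le u\le t$. After normalization, the mean lag is at most $1/(1-\beta_2)$.

Since the gradients are affine, $C_t$ is a positive multiple of $J$ evaluated at the corresponding average $\tilde y$ of the iterates. Each past step moved a coordinate by at most $2c(1-\beta_2)$. So $\|\tilde y-y_t\|_\infty\le2c=\rho/10$. By convexity, the blocks of $\tilde y$ are within $\rho$ of one another.

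On block $l$, each worker $i\neq l$ votes $\varsigma_{il}$. Under either rule, therefore,
$$y^l_{t+1}=(1-\gamma_t)y_t^l+\gamma_tu^l,\qquad u^l\in\operatorname{Sign}(-W^l(\tilde y)).$$
In particular $y_{t+1}\in[-1,1]^{2N}$.

Next we check $V(y^l_{t+1})\ge1$. Write $z=y_t^l$. By (9),
$$\|W^l(\tilde y)+\kappa Qz\|_\infty\le\rho+3\kappa(\rho+\rho/10)\le2\rho=\kappa/10 .$$
After rotating, assume $V(z)=z_1+2z_2$. Then
$$(Qz)_2=\tfrac45(z_1+2z_2)+\tfrac35(2z_1-z_2)\ge V(z)/5\ge1/5 .$$
So $u_2^l=1$, and $u_1^l+2u_2^l\ge1$. It follows that $V(y^l_{t+1})\ge1$.

It remains to bound a difference $e=y^l_{t,k}-y^{l'}_{t,k}$. If $e\le\rho/2$, its next value is at most $\rho/2+2\gamma_t\le\rho$. If $e>\rho/2$, then (9) gives
$$W^l_k(\tilde y)-W_k^{l'}(\tilde y)\ge\rho/2-\rho/5-3\kappa\rho>0 .$$
Then $u^l_k\le u_k^{l'}$, so the difference does not grow.

Thus a run started in $\Omega$ stays there. Since $V(z)\le3\|z\|_\infty$, we get $\|x_t-x^*\|_\infty\ge1/3$. When $\sum_t\gamma_t=\infty$, Proposition 1(2) excludes convergence to any other point. ∎

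**Proof of Theorem 5.** We use Theorem 1 of Rubinstein (2018). It gives a constant $\varepsilon_R>0$ for which the following problem is PPAD-complete: find an $\varepsilon_R$-approximate Nash equilibrium of a degree-3 bipartite polymatrix game with two actions per player. Payoffs are normalized to $[0,1]$, and we may assume $\varepsilon_R\le1$.

Given such a game on $n$ players, let player $k$ use the first action with probability $(1+z_k)/2$. The expected payoff $U_k(z)$ is affine in $z_k$, and $\Gamma_k=-\partial U_k/\partial z_k$ is affine in $z$. Each incident edge contributes one coefficient and one constant to $\Gamma_k$, both of absolute value at most $1/2$. So $\Gamma$ meets the requirements of the construction. The construction takes polynomial time and gives bounded coefficients, once additive constants are dropped.

The largest gain of player $k$ from deviating is
$$\max_{p\in[-1,1]}\Gamma_k(z)(z_k-p).$$

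Put $\varepsilon=\kappa\varepsilon_R/15$ and $\varepsilon_0=\lambda\varepsilon^2$. Given $x$ with $\mathcal S(x)\le\varepsilon_0$, output $z'=\operatorname{clip}(\bar y)$. The point $z$ of Lemma 9 satisfies $\|z'-z\|_\infty\le6\varepsilon$. On the cube, $\Gamma$ is bounded by $6$ and is $3$-Lipschitz in the sup norm. Hence, for every $k$ and $p$,
$$\Gamma_k(z')(z_k'-p)\le\frac{12\varepsilon}\kappa+36\varepsilon+36\varepsilon\le\frac{15\varepsilon}\kappa=\varepsilon_R .$$
So $z'$ is an $\varepsilon_R$-approximate Nash equilibrium. ∎
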